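# Symmetry Guarantees for Mean-Field Variational Inference: An Integrality Condition on the Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a unimodal elliptical target, variational inference (VI) over an elliptical location-scale family recovers the mean under every strictly convex $f$-divergence. We ask whether the divergence remains immaterial when the approximation need only factorize over blocks, with factors of arbitrary shape. We answer this question for all $\alpha$-divergences with $\alpha\ge0$. Under regularity conditions, the mean of every even unimodal target is recovered if and only if
$$\alpha\in\{0\}\cup\{\tfrac12,\tfrac13,\tfrac14,\dots\}\cup[1,\infty).$$
These orders include the reverse Kullback-Leibler divergence and the squared Hellinger distance. For each of them, every fixed point of coordinate ascent inherits the symmetry. The target need not be elliptical or log-concave, and its symmetry may be partial. For every other order, we construct an even unimodal target for which all global minimizers miss the mean by more than one standard deviation.

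## 1 Introduction

VI replaces a target density $p$ by the closest member $q$ of a tractable family (Blei et al., 2017). Symmetry can make some features of $q$ exact. Margossian and Saul (2025) proved this for the mean of an even log-concave target under the reverse Kullback-Leibler (KL) divergence. Margossian, Rankin and Saul (2025) showed that, for elliptical targets, strict unimodality can replace log-concavity, and that all strictly convex $f$-divergences then return the correct mean.

The latter result allows $q$ to be a factorized Gaussian. Classical mean-field VI goes further and lets each factor take any shape. A factor can then become skewed, and skewness in one factor can reinforce skewness in another. This raises a question. *If the factors are free, under which divergences do evenness and unimodality still guarantee the mean?*

For $\alpha$-divergences, the answer is the set
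$$\mathcal A=\{0\}\cup\{1/n:n=2,3,\dots\}\cup[1,\infty).$$
Thus the guarantee holds at $\alpha=1/3$ and at $\alpha=1/2$, but nowhere in between.

We prove three results. First, for $\alpha\in\mathcal A$, every stationary point inherits each blockwise symmetry of a regularly unimodal target (Theorem 1). This covers the partial symmetries of hierarchical priors. Second, for $\alpha=0$ and $\alpha=1/n$, an even global minimizer exists with no smoothness or moment assumptions (Theorem 2). Third, the guarantee fails for every $\alpha\ge0$ outside $\mathcal A$ (Theorem 3). The range $\alpha\ge1$ is elementary, and the substance of the paper lies in $[0,1)$.

**Related work.** Zellinger and Vergari (2026) obtain mean recovery in location families for the forward KL and certain $\alpha$-divergences. Berthet et al. (2026) study first-order stationarity in families generated by Lie groups. Marks et al. (2026) allow general families, and show that a *unique* minimizer inherits the symmetries of the target. For mean-field VI with the reverse KL, uniqueness is known under strong log-concavity (Lacker et al., 2024). Without log-concavity, mean-field VI can break symmetry or collapse onto a mode (Ghorbani et al., 2018; Sheng et al., 2025). In our setting, minimizers need not be unique (Section 3.5).

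Our proofs draw on several existing ideas. Minka (2005) relates $\alpha$-divergences to message passing, and message-passing fixed points define Markov fields on trees (Zachary, 1983; Lacker and Zhang, 2021). Funaki and Spohn (1997) compare Gibbs measures with convex potentials by driving them with common noise. We apply one such step to an optimal invariant coupling, in the sense of Gray et al. (1975). Mixture representations of nonconvex interactions are used for random surfaces by Biskup and Spohn (2011) and Sellke (2024). Our counterexample rests on the sign of a mixed difference. Such differences appear in the rearrangement inequalities of Burchard and Hajaiej (2006), and integer powers play a special role in the sliding arguments of Bennett et al. (2006).

## 2 Preliminaries

### 2.1 Objective functions and stationary points

Partition $z\in\mathbb R^d$ into blocks $z_1,\dots,z_k$, and let $\mathcal Q$ contain all product densities $q=\prod_iq_i(z_i)$. We write $q_{-i}=\prod_{j\ne i}q_j$, and $p_i$ for the marginal of $p$ on block $i$. For $\alpha>0$ with $\alpha\neq1$, define
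$$D_\alpha(p\|q)=\frac{\Lambda_\alpha(q)-1}{\alpha(\alpha-1)},\qquad \Lambda_\alpha(q)=\int p^\alpha q^{1-\alpha}.$$
Set $D_0=\mathrm{KL}(q\|p)$ and $D_1=\mathrm{KL}(p\|q)$.

**Definition 1 (Stationary point).** A density $q\in\mathcal Q$ is *stationary* if $D_\alpha(p\|q)$ is finite and cannot be decreased by changing a single factor.

These are the fixed points of coordinate ascent. They include all global minimizers with finite divergence.

**Lemma 1 (Fixed-point equations).** *Let $q$ be stationary. If $\alpha\notin\{0,1\}$, then*
$$\Lambda_\alpha(q)\,q_i^\alpha=\int p^\alpha q_{-i}^{1-\alpha}\,dz_{-i},\tag{1}$$
*so the density $p^\alpha q^{1-\alpha}/\Lambda_\alpha(q)$ has marginals $q_i$. If $\alpha=0$, then*
$$q_i=e^{D_0+\ell_i},\qquad \ell_i(z_i)=\int q_{-i}\log(p/q_{-i})\,dz_{-i}.\tag{2}$$
*Moreover, $q_i\le\Lambda_\alpha(q)^{-1/\alpha}p_i$ when $0<\alpha<1$, and $q_i\le e^{D_0}p_i$ when $\alpha=0$.*

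*Proof.* Equation (1) is the equality condition in Hölder's inequality for the optimization over $q_i$. When $\alpha<1$, Hölder's inequality also bounds its right side by $p_i^\alpha$. When $\alpha=0$, the chain rule gives $D_0=\int q_i\log(q_i/e^{\ell_i})$, whose minimizer is (2). Jensen's inequality gives $\ell_i\le\log p_i$. ∎

For $0<\alpha<1$, put $r=1/\alpha$ and $r'=1/(1-\alpha)$. For a nonnegative kernel $\Phi\in L^r$, write $\Lambda(\Phi,q)=\int\Phi\,q^{1-\alpha}$. Minimizing $D_\alpha$ amounts to maximizing $\Lambda(p^\alpha,\cdot)$, and
$$|\Lambda(\Phi,q)-\Lambda(\Phi',q)|\le\|\Phi-\Phi'\|_r.\tag{3}$$

Finite sums of product functions are dense in $L^r$. Hence $\int\Phi\prod_iu_i$ is jointly weakly continuous as the $u_i$ range over the unit balls of $L^{r'}$. Taking $u_i=q_i^{1-\alpha}$ and using weak compactness shows that global minimizers exist for $0<\alpha<1$.

### 2.2 Even, partial, and block symmetries

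Let $\sigma$ be a set of coordinates, possibly all of them, and let $\bar\sigma$ be its complement. The set $\sigma$ may cut across blocks. A property holds *along $\sigma$* if it holds in $z_\sigma$ for each fixed $z_{\bar\sigma}$. Throughout, $\nabla$ is the gradient in $z_\sigma$, and $\nabla_i$ is its part in block $i$.

**Definition 2 (Block symmetry).** A *block symmetry of $p$ along $\sigma$* is a map $g(z)=(g_\sigma(z_\sigma),z_{\bar\sigma})$ with $p\circ g=p$, where $g_\sigma$ is affine, invertible, and acts separately on each block.

Such a map preserves volume. The main example is the reflection $z_\sigma\mapsto2\mu_\sigma-z_\sigma$, which acts blockwise for every partition. If it preserves $p$, we call $p$ *even along $\sigma$ about $\mu_\sigma$*.

### 2.3 Regularity conditions on $p$

We call $p$ *unimodal* if all its superlevel sets are convex. To control every stationary point, we use a strict form of this condition.

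**Definition 3 (Regular unimodality).** A positive, bounded, $C^1$ density $p$ is *regularly unimodal along $\sigma$* if the following hold.

(a) For each $t>0$ and each compact set $R$, the set
$$K(t,R)=\{z:p(z)\ge t,\ z_{\bar\sigma}\in R\}$$
is compact and has convex sections along $\sigma$. For some $\kappa=\kappa(t,R)>0$, the function $p^{-\kappa}$ is strictly convex on each of these sections.

(b) There are continuous functions $G_i\ge0$ with $\mathbb E_pG_i(z_i)^2<\infty$ and
$$|z_\sigma|+|\nabla\log p(z)|\le\sum_iG_i(z_i).$$

When $\bar\sigma$ is empty, we omit $R$ and the words "along $\sigma$".

Condition (a) holds if $p=G\circ Q$, where $Q$ is $C^1$, coercive and strictly convex, and $G$ is $C^2$ with $G'<0$. Indeed, $G^{-\kappa}$ is increasing, and it is convex on any given compact interval once $\kappa$ is large.

Definition 3 therefore covers Student-t targets with more than two degrees of freedom, and finite Gaussian scale mixtures. It also covers the funnel $\tau\sim\mathcal N(0,1)$, $\theta\mid\tau\sim\mathcal N(0,e^{2\tau}M)$ along $\theta$. There, (b) follows from $e^{-2\tau}|\theta|\le e^{-4\tau}+|\theta|^2$.

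## 3 Theoretical Guarantees

Section 3.1 develops two tools. Sections 3.2 and 3.3 prove the guarantees, and Section 3.4 shows that they extend to no other order.

### 3.1 Log-concave layers and a coupling on a tree

In this subsection, $p$ is regularly unimodal along $\sigma$. A *layer* is a nonnegative Borel function of $(p(z),z_{\bar\sigma})$ whose square root is $C^1$ along $\sigma$. Every layer inherits the block symmetries of $p$. Given a weight $u\ge0$, define
$$J(\phi)=\int_{\{\phi>0\}}|\nabla\log\phi|^2\,\phi\,u\,dz.$$

Let $P=\sup p$. To each set $K(t,R)$ with $t<P$, we associate the function
$$w(z)=\mathbf 1_R(z_{\bar\sigma})\,\psi(p(z)),\qquad \psi(s)=\frac{(t^{-\kappa}-s^{-\kappa})_+}{t^{-\kappa}-P^{-\kappa}}.\tag{4}$$
It takes values in $[0,1]$, and it is strictly concave along $\sigma$ where it is positive.

The first tool splits a power of $p$ into log-concave layers and a small remainder.

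**Lemma 2 (Decomposition into layers).** *Fix $K(t_0,R_0)$, and let $w_0$ be its function (4). There is $c>0$ with the following property. Let $n\ge2$ and $\varepsilon>0$, and suppose that $\int p^{1/n}(1+|\nabla\log p|^2)u<\infty$. Then*
$$p^{1/n}=\phi_0+\phi_1+\dots+\phi_M+\phi_*,$$
*where all terms are layers with finite $J$, $\phi_0=(c/n)w_0^4$, the layers $\phi_1,\dots,\phi_M$ are log-concave along $\sigma$, and $J(\phi_*)\le\varepsilon$.*

The proof is in Appendix A.1. The second tool couples a distribution with its image under a symmetry. This is the step that needs $n$ to be an integer.

**Lemma 3 (Monotone coupling).** *Let $n\ge2$ be an integer and $g$ a block symmetry. Let $(\phi_\omega)$ be finitely many layers, and let $u=\prod_iu_i(z_i)$ with $u_i\ge0$. Suppose that $\nu(\omega,z)=\phi_\omega(z)u(z)$ is a probability density, with block marginals $\nu_i$. Assume that:*

1. *$\mathbb E_\nu|z_\sigma|^2<\infty$, and every $J(\phi_\omega)$ is finite;*
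2. *the sets $\{u_i>0\}$ do not depend on the coordinates in $\sigma$;*
3. *$u_i^n=e^{W_i}\nu_i^{n-1}$ almost everywhere, where $W_i$ is $C^1$ along $\sigma$ and $\nabla W_i\in L^2(\nu_i)$.*

*Put $U_\omega=-\log\phi_\omega$, $W=\sum_iW_i$ and $W'=W\circ g^{-1}$. Then there is a random triple $(\omega,Z,Z')$ such that both $(\omega,Z)$ and $(\omega,g^{-1}Z')$ have law $\nu$, $Z_{\bar\sigma}=Z'_{\bar\sigma}$, and, with $\Delta=Z_\sigma-Z'_\sigma$,*
$$n\,\mathbb E\big[\Delta\cdot(\nabla U_\omega(Z)-\nabla U_\omega(Z'))\big]\le\mathbb E\big[\Delta\cdot(\nabla W(Z)-\nabla W'(Z'))\big].\tag{5}$$

*Proof.* **A Markov field.** Consider the tree whose vertices are *sites* and *factors*, arranged as follows. Each factor is adjacent to $k$ sites, one of each type $1,\dots,k$. Each site is adjacent to $n$ factors. A site $v$ of type $i$ carries a value $X_v$ of block $i$, and a factor $a$ carries a label $\omega_a$. Write $X_a\in\mathbb R^d$ for the values adjacent to $a$.

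At a root factor $o$, draw $(\omega_o,X_o)$ from $\nu$. Then move outward, drawing each new pair $(\omega_a,X_a)$ from $\nu$ conditionally on its one site that is already drawn. On a finite connected set $F$ of factors, together with their sites, the resulting density is
$$\prod_{a\in F}\nu(\omega_a,x_a)\prod_v\nu_{\mathrm{type}(v)}(x_v)^{1-\deg_F(v)}.\tag{6}$$
This expression does not involve the root. The field is therefore invariant under all type-preserving automorphisms of the tree.

Suppose $v$ has type $i$ and $\deg_F(v)=n$. By assumptions 2 and 3, the density (6) depends on the $\sigma$-coordinates of $x_v$ only through
$$\mu_v(x_v)=e^{W_i(x_v)}\prod_{a\sim v}\phi_{\omega_a}(x_a).\tag{7}$$
Applying $g$ at every site gives a second field. It satisfies (7) with $W'$ in place of $W$, because the layers are invariant.

**An optimal coupling.** Consider the automorphism-invariant couplings $(\omega,X,X')$ of these two fields in which all labels and all $\bar\sigma$-coordinates agree. One such coupling is $X'=gX$. They form a weakly closed set, which is tight because the marginals are fixed. The cost $\mathbb E|X_o-X'_o|^2$ is finite and lower semicontinuous, so some coupling minimizes it. Fix a minimizer.

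**A Metropolis step.** Fix a type $i$ whose block has $d_i\ge1$ coordinates in $\sigma$. At every site $v$ of this type, independently draw a uniform unit vector $\xi_v\in\mathbb R^{d_i}$ and a uniform number $\eta_v\in[0,1]$. Move $X_v$ by $h\xi_v$ if
$$\eta_v\le A_v:=\min\{1,\mu_v(X_v+h\xi_v)/\mu_v(X_v)\}.$$
Do the same for $X'_v$, using the same $\xi_v,\eta_v$ and its own acceptance probability $A_v'$.

No two sites of type $i$ share a factor. The update therefore preserves (6) whenever every type-$i$ site of $F$ has degree $n$ in $F$. Such sets exhaust the tree, so the update preserves the laws of both fields. It also preserves automorphism invariance, and hence cannot lower the cost.

Let $v$ be the type-$i$ site of $o$, and let $\Delta_i$ be the $\sigma$-part of $X_v-X_v'$. Expanding the change in cost gives
$$0\le2h\,\mathbb E[(\Delta_i\cdot\xi_v)(A_v-A_v')]+h^2\,\mathbb E|A_v-A'_v|.\tag{8}$$

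The local score
$$S=\nabla\log\mu_v(X_v)=\nabla W_i(X_v)-\sum_{a\sim v}\nabla_iU_{\omega_a}(X_a)$$
lies in $L^2$. As $h\downarrow0$, we have $(1-A_v)/h\to(\xi_v\cdot S)_-$ almost surely.

To pass to the limit, condition on all other variables in (7) and use $(1-s)_+\le2|1-\sqrt s|$. With integrals taken over the $\sigma$-coordinates of $v$,
$$\mathbb E(1-A_v)^2\le4\,\mathbb E\frac{\int\big(\sqrt{\mu_v(x+h\xi_v)}-\sqrt{\mu_v(x)}\big)^2dx}{\int\mu_v}\le4h^2\,\mathbb E\frac{\int|\nabla\sqrt{\mu_v}|^2}{\int\mu_v}=h^2\,\mathbb E|S|^2.$$
The convergence therefore also holds weakly in $L^2$. The same is true for $A'_v$ and its score $S'$.

Now divide (8) by $h^2$ and let $h\downarrow0$. Averaging over $\xi$ gives $\mathbb E_\xi[\xi(\xi\cdot S)_-]=-S/(2d_i)$, so
$$\mathbb E[\Delta_i\cdot(S-S')]\ge0.$$
By invariance, the $n$ factors adjacent to $v$ contribute equally to this expectation. Summing over $i$ yields (5) for $(\omega_o,X_o,X'_o)$. ∎

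### 3.2 Guarantees for stationary points

**Theorem 1 (Recovery of block symmetries).** *Let $\alpha\in\mathcal A$, and let $p$ be regularly unimodal along $\sigma$. Then every stationary point of $D_\alpha(p\|q)$ in $\mathcal Q$ is invariant under every block symmetry of $p$ along $\sigma$.*

*Proof.* Let $q$ be stationary and let $g$ be a block symmetry.

**Orders $\alpha\ge1$.** If $\alpha=1$, then $q=\prod_ip_i$, which is invariant. If $\alpha>1$, let $q'=q\circ g^{-1}\in\mathcal Q$ and $\nu=p^\alpha q^{1-\alpha}/\Lambda_\alpha(q)$. By Lemma 1 and Jensen's inequality,
$$1=\frac{\Lambda_\alpha(q')}{\Lambda_\alpha(q)}=\mathbb E_\nu(q/q')^{\alpha-1}\ge\exp\Big((\alpha-1)\sum_i\mathrm{KL}(q_i\|q_i')\Big).$$
Hence $q'=q$.

For the remaining orders, we first choose the weight $u$ for Lemma 3, and then finish with a common argument. By Lemma 1, each $G_i$ in Definition 3 lies in $L^2(q_i)$.

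**The weight for $\alpha=1/n$.** Take $u=q^{1-1/n}/\Lambda_\alpha(q)$. It is positive by (1). The density $p^{1/n}u$ has marginals $\nu_i=q_i$, and $u_i^n\propto q_i^{n-1}$. Thus $W$ is constant.

**The weight for $\alpha=0$.** For each integer $n\ge2$, take $u=q/\int p^{1/n}q$. The normalizer tends to one, and $p^{1/n}u\le Cq$ with $C$ independent of $n$.

By condition (b), on each section along $\sigma$, the function $\ell_i$ in (2) is either identically $-\infty$, or is $C^1$ with gradient $\mathbb E_q[\nabla_i\log p\mid z_i]$. On sections of the first kind, $q_i$ vanishes and we set $W_i=0$. On the others,
$$W_i=\ell_i-(n-1)\log\mathbb E_q[p^{1/n}\mid z_i]+\text{const},$$
and so
$$\nabla W_i=\mathbb E_q[\nabla_i\log p\mid z_i]-\frac{n-1}{n}\,\frac{\mathbb E_q[p^{1/n}\nabla_i\log p\mid z_i]}{\mathbb E_q[p^{1/n}\mid z_i]}.$$
This tends to zero pointwise as $n\to\infty$. By Cauchy-Schwarz, $|\nabla W_i|^2\nu_i$ is bounded by a fixed multiple of the integrable function $\mathbb E_q[|\nabla\log p|^2\mid z_i]\,q_i$. Hence $\|\nabla W\|_{L^2(\nu)}\to0$.

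**Conclusion in both cases.** Fix $K(t_0,R_0)$ with $\int w_0^4q>0$. Decompose $p^{1/n}$ by Lemma 2, and apply Lemma 3 to the resulting layers.

The labels $1,\dots,M$ contribute nonnegative terms to the left side of (5), because their potentials $U_\omega$ are convex along $\sigma$. We bound the term with label $*$, and the right side, by Cauchy-Schwarz. The primed gradients have $L^2$ norms within a fixed factor of the unprimed ones, and $\|\Delta\|_{L^2}$ is bounded independently of $n$ and $\varepsilon$. Finally, $n\,\mathbb P(\omega=0)=c\int w_0^4u$ is bounded away from zero. We obtain
$$\mathbb E[\Gamma(Z,Z')\mid\omega=0]\le C\big(n\sqrt\varepsilon+\|\nabla W\|_{L^2(\nu)}\big),\tag{9}$$
where $C$ does not depend on $n$ or $\varepsilon$, and
$$\Gamma(z,z')=-(z_\sigma-z'_\sigma)\cdot\big(\nabla\log w_0(z)-\nabla\log w_0(z')\big).$$

The right side of (9) can be made arbitrarily small. For $\alpha=1/n$, let $\varepsilon\to0$. For $\alpha=0$, take $\varepsilon=n^{-4}$ and let $n\to\infty$.

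Given $\omega=0$, the point $Z$ has law $\rho\propto w_0^4u$, and $Z'$ has law $g_\#\rho$. These laws do not change along either limit, and both live on $\{w_0>0\}$. On pairs in that set with equal $\bar\sigma$-coordinates, $\Gamma$ is continuous. It is positive off the diagonal, by strict concavity of $\log w_0$.

Thus, for each $\eta>0$, the function $\Gamma$ has a positive lower bound on such pairs in the compact set $K(t_0+\eta,R_0)$ that are at least $\eta$ apart. It follows that $Z-Z'\to0$ in probability given $\omega=0$. Hence $\rho=g_\#\rho$.

Since $w_0$ is invariant, $u$ is invariant almost everywhere on $\{w_0>0\}$, and so is $q$. Let $t_0\downarrow0$ and let $R_0$ exhaust the space. ∎

**Corollary 1 (Recovery of means and correlations).** *Let $q$ be a stationary point in the setting of Theorem 1.*

*(i) If $p$ is even along $\sigma$ about $\mu_\sigma$, then $\mathbb E_qz_\sigma=\mathbb E_pz_\sigma=\mu_\sigma$.*

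*(ii) Let $z_\sigma=(\theta_1,\dots,\theta_s)$, where the $\theta_j$ have equal dimension and each lies within one block. Suppose $p(z_\sigma\mid z_{\bar\sigma})$ is elliptical about the origin with scatter matrix $A(z_{\bar\sigma})\otimes M$. Then $q$ recovers the correlation matrix of every $\theta_j$.*

*Proof.* The required moments exist by Lemma 1. For (i), apply Theorem 1 to the reflection. For (ii), apply it to the maps $(\theta_j)_j\mapsto(O\theta_j)_j$ with $OMO^\top=M$. Invariance under all these maps makes $\mathrm{Cov}(\theta_j)$ proportional to $M$, under both $p$ and $q$. ∎

In (i), the shape of the conditional distribution may vary with $z_{\bar\sigma}$. In particular, we do not need the constant conditional scatter matrix assumed in Theorem 3 of Margossian, Rankin and Saul (2025).

### 3.3 Guarantees without regularity

Some strictness is needed in Theorem 1. If $p$ is uniform on a long, thin, diagonal rectangle, the reverse KL has off-center minimizers. Nevertheless, breaking an even symmetry never lowers the optimal value.

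**Theorem 2 (Existence of an even minimizer).** *Let $p$ be any even unimodal density. For each integer $n\ge2$, the divergence $D_{1/n}(p\|q)$ has an even global minimizer in $\mathcal Q$. The same holds for $\mathrm{KL}(q\|p)$ whenever its infimum is finite.*

We use an approximation that will also serve in Section 3.4.

**Lemma 4 (Smoothing).** *Let $r>1$ and $\Psi=\sum_jc_j\mathbf 1_{K_j}$, where $c_j>0$ and $K_1\subset\dots\subset K_s$ are origin-symmetric convex bodies. There are even functions $\Psi_\lambda\le Ce^{-|z|^2/2}$ that converge pointwise to $\Psi$ as $\lambda\to\infty$, and such that each normalized $\Psi_\lambda^r$ is regularly unimodal.*

*Proof.* For $\lambda\ge1$, set
$$Q_\lambda(z)=|z|^2+\sum_j\lambda^{2j}\operatorname{dist}(z,K_j)^2,\qquad \Psi_\lambda=\sum_jc_j\exp(-Q_\lambda/\lambda^{2j-1}).$$
If $z\in K_j$, then $Q_\lambda(z)=O(\lambda^{2j-2})$. For every $z$, we have $Q_\lambda(z)/\lambda^{2j-1}\ge\lambda\operatorname{dist}(z,K_j)^2$. These two facts give the convergence and the bound.

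The function $Q_\lambda$ is $C^1$, coercive and strictly convex, so condition (a) holds by the criterion in Section 2.3. The score grows at most linearly, which gives (b). ∎

*Proof of Theorem 2.* Center $p$ at the origin, and first let $\alpha=1/n$. Discretizing the values of $p^\alpha$ approximates it in $L^r$ by functions $\Psi$ as in Lemma 4. Hence there are even, regularly unimodal densities whose $\alpha$-th powers converge to $p^\alpha$ in $L^r$.

Their minimizers are even by Theorem 1. Take weak subsequential limits of the functions $q_i^{1-\alpha}$ in $L^{r'}$. The limits are even and nonnegative. By (3) and weak continuity, they attain $\max\Lambda_\alpha>0$, which forces their norms to equal one. They therefore define an even minimizer $q^{(n)}$.

Now suppose $D=\inf_{\mathcal Q}\mathrm{KL}(q\|p)<\infty$. Put $\mathcal R_n(q)=-n\log\Lambda_{1/n}(q)$, the Rényi divergence of order $1-1/n$. It is lower semicontinuous under weak convergence, and it increases to $\mathrm{KL}(q\|p)$ as $n\to\infty$ (van Erven and Harremoës, 2014).

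Thus $\mathcal R_n(q^{(n)})\le D$, and Lemma 1 gives $q^{(n)}_i\le e^Dp_i$. A subsequence converges weakly to an even product density $q$. For each fixed $m$, along this subsequence,
$$\mathcal R_m(q)\le\liminf_n\mathcal R_m(q^{(n)})\le D.$$
Letting $m\to\infty$ gives $\mathrm{KL}(q\|p)\le D$. ∎

### 3.4 Failure at every other order

**Theorem 3 (Loss of the mean).** *Let $0<\alpha<1$, and suppose $1/\alpha$ is not an integer. There exist an even, regularly unimodal target $p$, a partition into blocks, and a coordinate $y_1$ such that every global minimizer $q$ of $D_\alpha(p\|q)$ satisfies*
$$|\mathbb E_qy_1-\mathbb E_py_1|>\sqrt{\operatorname{Var}_py_1}.$$

The construction starts from slabs whose sum has a larger $L^r$ norm when they have no common point.

Let $r=1/\alpha$, $m=\lceil r\rceil\ge2$ and $T=m+2$. Let $B=\prod_{j=1}^m[-R_j,R_j]$, where $R_j=2m+2+\sum_{i<j}R_i$. For $|t|\le T$, define
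$$C_j(t)=\{x\in B:|x_j|\le1\}\quad(j\le m),\qquad C_{m+1}(t)=\Big\{x\in B:\Big|\sum_ix_i-t\Big|\le1\Big\},$$
and
$$N(t)=\max_{a\ge0,\ \|a\|_{r'}=1}\Big\|\sum_{j=1}^{m+1}a_j\mathbf 1_{C_j(t)}\Big\|_r.$$

**Lemma 5 (Off-center slabs are preferred).** *The function $N$ is continuous. It equals a constant $N_*$ for $m+1\le|t|\le T$, and $N(t)<N_*$ for $|t|<m+1$.*

*Proof.* We first check that the intersection of any proper subfamily has volume independent of $t$. Only subfamilies containing $C_{m+1}$ need attention. Let $j\le m$ be the largest omitted index, and integrate over $x_j$ first. The last slab confines $x_j$ to an interval of length two. By the choice of $R_j$, this interval always lies in $[-R_j,R_j]$, which proves the claim.

The intersection of all $m+1$ sets has a volume $V(t)$ that is continuous, and positive exactly when $|t|<m+1$. Expand the $r$-th power in products of the indicators. By inclusion-exclusion,
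$$\Big\|\sum_ja_j\mathbf 1_{C_j(t)}\Big\|_r^r=H_0(a)+V(t)H(a),\tag{10}$$
where $H_0$ does not depend on $t$, and
$$H(a)=\sum_{S\subset\{1,\dots,m+1\}}(-1)^{m+1-|S|}\Big(\sum_{j\in S}a_j\Big)^r=r(r-1)\cdots(r-m)\int_{\prod_j[0,a_j]}\Big(\sum_js_j\Big)^{r-m-1}ds.$$
Since $m-1<r<m$, the coefficient has exactly one negative factor. Hence $H(a)<0$ when every $a_j$ is positive.

Let $N_*^r=\max_aH_0(a)$. By (10), $N$ is continuous and equals $N_*$ where $V(t)=0$.

If $V(t)>0$, a maximizing $a$ has no zero entry. Raising a zero entry to $h$ would increase the $L^r$ norm by order $h$, because the sets overlap, while increasing $\|a\|_{r'}$ by only $O(h^{r'})$. Therefore $H(a)<0$ at the maximizer, and $N(t)<N_*$. ∎

Next we make $t$ a coordinate of the target, and add near-copies of it so that the approximation must concentrate on one value. Fix an integer $L$ with $L(1-\alpha)\ge2$. For $\delta>0$, define the origin-symmetric convex bodies
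$$E_j=\{(x,y)\in\mathbb R^m\times\mathbb R^L:\ |y_1|\le T,\ \max_l|y_l-y_1|\le\delta,\ x\in C_j(y_1)\}.$$
Consider the kernel $\Phi(x,y,j)=\mathbf 1_{E_j}(x,y)$. Its blocks are $x$, the scalars $y_1,\dots,y_L$, and the label $j$, which carries counting measure.

**Lemma 6 (Localization).** *For every $\eta>0$, there are $\delta,\varepsilon>0$ with the following property. Any product density within $\varepsilon$ of maximizing $\Lambda(\Phi,\cdot)$ gives probability at least $1-\eta$ to one of the events $\{y_1>m+\frac12\}$ and $\{y_1<-m-\frac12\}$.*

The proof is in Appendix A.2. It remains to replace the label by a continuous block, in a way that makes the kernel unimodal.

*Proof of Theorem 3.* Since $m\ge2$, we have $m+\frac12>T/\sqrt3$. Choose $\eta>0$ so that
$$(m+\tfrac12)(1-\eta)-T\eta>T/\sqrt3+2\eta,\tag{11}$$
and take $\delta,\varepsilon$ from Lemma 6.

**Encoding the label.** Let $B_j$ be the ball of radius $2^j$ in $\mathbb R^D$, and let $A_j=B_j\setminus B_{j-1}$. Replace the label by a block $\zeta\in\mathbb R^D$, and set
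$$\Phi_D=\sum_{j=1}^{m+1}|A_j|^{-\alpha}\,\mathbf 1_{E_j\times A_j}.$$
Hölder's inequality gives $|A_j|^{-\alpha}\int_{A_j}q_\zeta^{1-\alpha}\le q_\zeta(A_j)^{1-\alpha}$, with equality when $q_\zeta$ is constant on $A_j$. So $\Phi_D$ and $\Phi$ have the same optimal value, and Lemma 6 holds for $\Phi_D$ with the same $\varepsilon$.

The norm $\|\Phi_D\|_r$ does not depend on $D$. Under the normalized $\Phi_D^r$, the coordinate $y_1$ is uniform on $[-T,T]$, because each $|C_j(t)|$ is constant in $t$.

**Making the level sets convex.** Let $E$ be the convex hull of $\bigcup_jE_j$, and define
$$K_j=\Big\{(e,\zeta):e\in E,\ |\zeta|\le2^j\Big(1-\frac{\operatorname{dist}(e,E_j)}{2\operatorname{diam}E}\Big)\Big\}.$$
Each $K_j$ is origin-symmetric and convex, since its radius function is even and concave. The bodies are nested, since $E\times B_{j-1}\subset K_j\subset E\times B_j$.

Also $K_j\supset E_j\times A_j$, and as $D\to\infty$,
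$$\frac{|K_j|}{|A_j|}=\frac1{1-2^{-D}}\int_E\Big(1-\frac{\operatorname{dist}(e,E_j)}{2\operatorname{diam}E}\Big)^Dde\longrightarrow|E_j|.$$
Hence $\Psi=\sum_j|A_j|^{-\alpha}\mathbf 1_{K_j}$ satisfies $\|\Psi-\Phi_D\|_r\to0$. It vanishes where $|y_1|>T$. Fix $D$ so large that $\|\Psi-\Phi_D\|_r<\varepsilon/4$, and that $y_1$ has standard deviation below $T/\sqrt3+\eta$ under the normalized $\Psi^r$.

**The target.** Let $p\propto\Psi_\lambda^r$, with $\Psi_\lambda$ from Lemma 4. This density is even and regularly unimodal, so $\mathbb E_py_1=0$. For large $\lambda$, dominated convergence gives
$$\sqrt{\operatorname{Var}_py_1}<T/\sqrt3+\eta,\qquad \|\Psi_\lambda-\Phi_D\|_r<\varepsilon/2.$$
By (3), every minimizer $q$ of $D_\alpha(p\|q)$ is within $\varepsilon$ of maximizing $\Lambda(\Phi_D,\cdot)$. So Lemma 6 applies to $q$.

Also by (3), $\max\Lambda_\alpha$ stays bounded away from zero as $\lambda\to\infty$. Lemma 1 then bounds the $y_1$-factor of $q$ by a fixed multiple of the $y_1$-marginal of $p$. Hence $\mathbb E_q[|y_1|\mathbf 1_{|y_1|>T}]<\eta$ for large $\lambda$. Together with (11), this gives
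$$|\mathbb E_qy_1|\ge(m+\tfrac12)(1-\eta)-T\eta-\eta>T/\sqrt3+\eta.\qquad∎$$

Theorems 1 and 3 together give the classification.

**Corollary 2 (The admissible orders).** *For $\alpha\ge0$, the following are equivalent.*

1. *$\alpha\in\mathcal A$.*
2. *For every dimension, partition, and even, regularly unimodal target, all stationary points recover the mean.*
3. *For every dimension, partition, and even, regularly unimodal target, all global minimizers with finite divergence recover the mean.*

### 3.5 Related guarantees

Theorem 1 cannot be obtained by verifying the uniqueness hypothesis of Marks et al. (2026). Appendix A.3 gives a spherical, regularly unimodal target in the plane with more than one global minimizer.

When every block is scalar, classical rearrangement gives part of our conclusion. A symmetric convex body is a decreasing limit of finite intersections of symmetric slabs. So, by the inequality of Brascamp et al. (1974), replacing each $q_i$ by its symmetric decreasing rearrangement cannot decrease $\Lambda_\alpha$ for $0<\alpha<1$. An even minimizer then exists at all these orders, and Theorem 3 must use a vector block.

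For vector blocks, that rearrangement inequality requires an invariance that general targets lack (see Christ and Maldague, 2018). Theorems 2 and 3 show that its consequence, the existence of an even minimizer, survives exactly when $1/\alpha$ is an integer.

## 4 Discussion

For elliptical targets and elliptical families, symmetry and unimodality make all strictly convex $f$-divergences agree on the mean. For general even unimodal targets and free factors, the guarantee depends on the divergence. It holds for both KL divergences, the squared Hellinger distance and the $\chi^2$-divergence. A practitioner who tunes $\alpha$ in $(0,1)$ can keep it by choosing $\alpha=1/n$.

Our counterexamples use a large auxiliary block, and we do not claim that they resemble typical posteriors. We have not determined whether the excluded orders also fail for elliptical targets, or which orders are admissible when the block dimensions are bounded. We also leave open the classification of general $f$-divergences.

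## A Supporting Proofs and an Example

### A.1 Decomposition into layers

We prove Lemma 2. On $(0,P]$, the derivative of $s^{1/n}$ is at least $\min(1,1/P)/n$. Let $\psi_0$ be the function in (4) that defines $w_0$. Since $\psi_0^4$ has a bounded derivative, there is $c>0$, independent of $n$, for which $s^{1/n}-(c/n)\psi_0(s)^4$ is nondecreasing.

Multiplying a layer by an indicator of $z_{\bar\sigma}$ preserves log-concavity along $\sigma$ and does not increase $J$. We may therefore treat $z_{\bar\sigma}\in R_0$ and $z_{\bar\sigma}\notin R_0$ separately. It suffices to decompose $h(p)$ into log-concave layers and a small remainder, where $h$ is $C^1$ and nondecreasing on $(0,P]$, and $h(s)=s^{1/n}$ for $s\le t_0$.

**The remainder.** Take $t<t_0/3$ and a compact set $R$. Let $\chi$ be a continuous function with values in $[0,1]$, equal to one on $(0,2t]$ and zero on $[3t,\infty)$. Put $h_*(s)=\int_0^s\chi h'$. Then $h_*=h$ on $(0,2t]$, and $h_*\ge\frac23h$ on $(0,3t]$.

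Let $\tilde\phi$ equal $h_*(p)$ if $z_{\bar\sigma}\in R$, and $h(p)$ otherwise. With $C$ depending only on $h$,
$$J(\tilde\phi)\le C\int_{\{p\le3t\}\cup\{z_{\bar\sigma}\notin R\}}p^{1/n}|\nabla\log p|^2u.$$
Choose $t$ small and $R$ large, so that this is less than $\varepsilon/2$.

**The log-concave layers.** Let $K=K(t,R)$, with $w$ and $\psi$ as in (4). Define $F$ on $[0,1]$ by $F(\psi(s))=h(s)-h_*(s)$ for $t\le s\le P$. The function $F$ is $C^1$, nondecreasing, and zero near the origin. Its Bernstein polynomials $F_M$ converge to it in $C^1[0,1]$. Summation by parts gives
$$F_M=\sum_{j=1}^Mc_j\beta_j,\qquad c_j=F(j/M)-F((j-1)/M)\ge0,$$
where $\beta_j$ is the distribution function of $\mathrm{Beta}(j,M+1-j)$.

Each $\beta_j$ is increasing and log-concave, being the distribution function of a log-concave density. Hence $\phi_j=c_j\beta_j(w)$ is log-concave along $\sigma$.

For large $M$, we have $c_1=c_2=0$. Also, $\beta_j(w)$ equals $w^j$ times a polynomial that is positive on $[0,1]$. So each $\sqrt{\phi_j}$ is $C^1$ along $\sigma$, with a bounded gradient that vanishes outside $K$. Since $\int_Ku\le t^{-1/n}\int p^{1/n}u<\infty$, each $J(\phi_j)$ is finite. The same reasoning applies to $\phi_0$.

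Finally, set $\phi_*=h(p)-F_M(w)$. Outside $K$, it equals $\tilde\phi$. On $K$, it converges uniformly to $\tilde\phi\ge t^{1/n}$, together with its gradient. For large $M$, it is therefore a positive layer with $J(\phi_*)<\varepsilon/2$. Combining the two regions gives the lemma. ∎

### A.2 Localization

We prove Lemma 6. Let
$$\gamma_\delta=\sup\int_{\{\max_l|y_l-y_1|\le\delta\}}\prod_{l=1}^Lq_l(y_l)^{1-\alpha}\,dy,$$
where the supremum runs over densities $q_l$ on $\mathbb R$. By scaling, $\gamma_\delta=\delta^{L\alpha}\gamma_1$.

**The constant is finite.** Put $P_l(t)=q_l([t-1,t+1])$, so that $P_l\le1$ and $\int P_l=2$. Apply Hölder's inequality in $y_2,\dots,y_L$, and then in $y_1$. This bounds the integral at $\delta=1$ by
$$2^{(L-1)\alpha}\Big(\int\prod_{l\ge2}P_l^{(1-\alpha)/\alpha}\Big)^\alpha.$$
Since $(1-\alpha)/\alpha\ge1/(L-1)$, the product is at most the arithmetic mean of $P_2,\dots,P_L$. Thus $0<\gamma_1\le2^{L\alpha}$.

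**Lower bound.** Take compactly supported densities that nearly attain $\gamma_1$. Shrink them by $\delta$ and translate them to $t_*=m+\frac32$. For $x$ and the label, use the factors that attain $N(t_*)=N_*$. With these factors fixed, the integral over $x$ and the label is continuous in $y_1$. Hence, as $\delta\to0$,
$$\sup_q\Lambda(\Phi,q)\ge(N_*-o(1))\gamma_\delta.\tag{12}$$

**Upper bound.** Let $q$ be any product density, with $y$-factors $q_1,\dots,q_L$. By Hölder's inequality, the integral over $x$ and the label is at most $N(y_1)$.

Averaging over $b\in[m+\frac12,m+\frac34]$ shows that, for some such $b$, the set $\{\,||y_1|-b|\le\delta\,\}$ has $q_1$-probability at most $8\delta$. By homogeneity, this set contributes at most $N_*\gamma_\delta(8\delta)^{1-\alpha}$ to $\Lambda(\Phi,q)$.

Elsewhere on the support of $\Phi$, all the $y_l$ lie in the same one of the intervals
$$I_-=(-\infty,-b),\qquad I_0=[-b,b],\qquad I_+=(b,\infty).$$
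Put $\pi_s=L^{-1}\sum_lq_l(I_s)$ for $s\in\{-,0,+\}$. The arithmetic-geometric mean inequality and $L(1-\alpha)\ge2$ give $\prod_lq_l(I_s)^{1-\alpha}\le\pi_s^2$.

Let $N_0=\max_{|t|\le m+3/4}N(t)$, which is less than $N_*$ by Lemma 5. Using homogeneity on each interval, we obtain
$$\Lambda(\Phi,q)/\gamma_\delta\le N_*(\pi_-^2+\pi_+^2)+N_0\pi_0^2+N_*(8\delta)^{1-\alpha}.\tag{13}$$

On the simplex $\pi_-+\pi_0+\pi_+=1$, the quadratic in (13) attains its maximum $N_*$ only where $\pi_-=1$ or $\pi_+=1$. Take $\varepsilon=\delta\gamma_\delta$. By (12), (13) and compactness of the simplex, $\max(\pi_-,\pi_+)\to1$ as $\delta\to0$, uniformly over all $\varepsilon$-maximizers. Since $1-q_1(I_s)\le L(1-\pi_s)$, the lemma follows. ∎

### A.3 A target with several minimizers

Let $\alpha=1/3$, take two scalar blocks, and consider
$$p_a=a\,\mathcal N(0,I_2)+(1-a)\,\mathcal N(0,R^2I_2),\qquad 0\le a\le1.$$
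Each $p_a$ is spherical and regularly unimodal. Taking $q$ to be one of the two components gives $\max\Lambda_\alpha\ge\max(a,1-a)^{1/3}$.

Let $I=[-\sqrt R,\sqrt R]$ and $\pi(q)=\frac12(q_1(I)+q_2(I))$. If $\pi(q)=\frac12$, then $q$ gives mass at most $\frac14$ to each of $I\times I$ and $I^c\times I^c$. Apply Hölder's inequality on these two sets and on the rest of the plane. As $R\to\infty$, uniformly in $a$ and in such $q$,
$$\Lambda_\alpha(q)\le2^{-1/3}\max(a,1-a)^{1/3}+o(1).$$
So, for large $R$, no minimizer has $\pi(q)=\frac12$.

Suppose the minimizer were unique for every $a$. By (3) and weak compactness, its functions $q_i^{1-\alpha}$ would be weakly continuous in $a$. They have unit norm in the uniformly convex space $L^{r'}$, so they would be continuous in norm. Then $\pi$ would move continuously from near zero at $a=0$ to near one at $a=1$, without taking the value $\frac12$. This is impossible.

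Hence some $p_a$ has several global minimizers. By Theorem 1, all of them are even.
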